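# Robust Mean Estimation Needs Quadratic Memory When the Adversary Can See It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of $d$-dimensional samples from a fixed $\varepsilon$-contaminated distribution admits mean estimation with dimension-free error in nearly linear memory. This paper shows that no such guarantee survives when the adversary can see the learner's memory, and determines what replaces it. Up to a logarithmic factor, a budget of $S$ bits inflates the contamination level from $\varepsilon$ to $\varepsilon A$, where $A=\max\{1,(d^2/S)^{1/4}\}$. The minimax error is of order $\varepsilon A$ for Gaussian data and $\sqrt{\varepsilon A}+\varepsilon A$ for data with bounded covariance. In particular, dimension-free error requires $\Omega(d^2)$ bits. The lower bound holds for every randomized learner and every stream length. It comes from an attack that recycles one fixed pool of Gaussian vectors and uses optimal transport to cancel what the learner remembers about the pool. The upper bound is attained in polynomial time by combining independent low-dimensional runs.

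## 1 Introduction

Consider estimating the mean $\mu$ of a distribution $P$ on $\mathbb R^d$, $d\ge2$, from i.i.d. samples $X_1,\dots,X_n$, an $\varepsilon$ fraction of which may have been replaced. We study the two standard classes
$$\mathcal P_{\rm G}=\{N(\mu,I_d):\|\mu\|\le\sqrt d\},\qquad \mathcal P_{\rm C}=\{P:\operatorname{Cov}(P)\preceq I_d,\ \|\mu\|\le\sqrt d\}.$$
With enough samples and unlimited storage, the optimal Euclidean errors are of order $\varepsilon$ and $\sqrt\varepsilon$, respectively. Neither depends on $d$.

In applications such as gradient aggregation, $d$ is the number of model parameters, and neither the sample nor a $d\times d$ matrix can be stored. An *$S$-bit learner* reads the corrupted stream $\tilde X_1,\dots,\tilde X_n$ once. Starting from a fixed state $M_0$, it computes
$$M_t=\varphi_t(M_{t-1},\tilde X_t,\omega,r_t)\in\{0,1\}^S,\qquad \hat\mu=\psi(M_n,\omega,r_{n+1}).\tag{1}$$
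Here $\varphi_t$ and $\psi$ are arbitrary measurable maps, $\omega$ is a public read-only random seed, and $r_t$ denotes fresh coins tossed after $\tilde X_t$ arrives.

The corruptions are chosen by a *white-box adversary* [1]. When choosing $\tilde X_t$, it knows $P$, the clean samples, $\omega$ and $r_1,\dots,r_{t-1}$, and therefore $M_{t-1}$. It does not know future coins. It may set $\tilde X_t\ne X_t$ for at most $\varepsilon n$ indices. Giving the adversary the learner's state is also the convention in learning with malicious errors [13], and it is appropriate whenever that state is shared with the parties who supply the data. Our object of study is the minimax error
$$\mathcal R(\mathcal P)=\inf\big\{r:\text{some $S$-bit learner has }\mathbb P(\|\hat\mu-\mu\|\le r)\ge0.9\text{ for all }P\in\mathcal P\text{ and all adversaries}\big\}.$$
The main question is whether $\mathcal R$ can be dimension-free when $S$ is nearly linear in $d$. We answer it negatively and find the dependence on $S$ over the whole range from linear to quadratic.

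Throughout, $c$ and $C$ denote positive absolute constants, $\lesssim$ hides such a constant, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

### 1.1 Background: existing guarantees for robust estimation

Three lines of work bear on the question.

- **Batch estimators.** Efficient estimators with dimension-free or nearly dimension-free error originate in [8, 14]; see [9, 21] for bounded covariance. They store the sample and examine its covariance. Large-scale implementations split the coordinates into blocks, and Choudhary, Kolluri and Saxena [7] showed that this can be exploited to create bias growing with $d$. Their attack concerns particular estimators.

- **Streaming estimators.** The closest work is that of Diakonikolas, Kane, Pensia and Pittas [10]. They attain errors $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ and $O(\sqrt\varepsilon)$ in one pass with $\tilde O(d)$ memory. Their stream is i.i.d. from a fixed distribution within total variation distance $\varepsilon$ of $P$, so the outliers cannot react to the learner. Memory–sample lower bounds are known for robust testing at separations below $\varepsilon\sqrt{\log(1/\varepsilon)}$ [19]. The cost of memory without contamination is studied in [25].

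- **Adaptive adversaries.** Blanc and Valiant [3] showed that adversaries who see the sample are equivalent to oblivious ones, at a polynomial cost in sample size. Their reduction takes a subsample that the adversary cannot observe. White-box lower bounds are known for worst-case streaming problems such as moment estimation [1, 24], where the adversary writes the entire stream. Here it controls only an $\varepsilon$ fraction.

To our knowledge, no earlier result excluded dimension-free error with $\tilde O(d)$ bits against a white-box adversary. Table 1 compares the guarantees.

| Method | Contamination | Memory | Error on $\mathcal P_{\rm G}$ | Error on $\mathcal P_{\rm C}$ |
|---|---|---|---|---|
| Batch filter [8, 9] | adaptive | whole sample | $\tilde O(\varepsilon)$ | $O(\sqrt\varepsilon)$ |
| Streaming filter [10] | oblivious | $\tilde O(d)$ | $\tilde O(\varepsilon)$ | $O(\sqrt\varepsilon)$ |
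| Coordinatewise median, via [11] | white-box | $\tilde O(d/\varepsilon)$ | $O(\varepsilon\sqrt d)$ | $O(\sqrt d)$ |
| This paper (minimax) | white-box | $S$ | $\tilde\Theta(\varepsilon A)$ | $\tilde\Theta(\sqrt{\varepsilon A}+\varepsilon A)$ |

*Table 1: Errors with polynomially many samples. The factor $A$ is defined in (2).*

### 1.2 Contribution

The effect of memory is captured by one quantity,
$$A=\max\{1,(d^2/S)^{1/4}\}.\tag{2}$$

- **A lower bound for all learners.** We prove $\mathcal R(\mathcal P_{\rm G})\gtrsim\varepsilon A$ and $\mathcal R(\mathcal P_{\rm C})\gtrsim\sqrt{\varepsilon A}+\varepsilon A$. These bounds lose no logarithms and hold for every $n$, so more data cannot compensate for less memory.

- **A matching algorithm.** A polynomial-time learner attains both rates up to a factor $\log n$. With nearly linear memory, the optimal Gaussian error is $\tilde\Theta(\varepsilon d^{1/4})$.

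- **A separation between contamination models.** For fixed $\varepsilon$, dimension-free error takes $\tilde O(d)$ bits under oblivious contamination [10] and $\Omega(d^2)$ bits under white-box contamination.

## 2 Estimation with independent low-dimensional runs

With $S$ bits, the learner can hold a covariance matrix in dimension about $\sqrt S$. We therefore divide the stream into runs, estimate a different projection of $\mu$ in each run, and combine the results.

### 2.1 Projected runs

Let $\gamma=1/576$ and $\eta=12\varepsilon/\gamma$. For a small constant $c_0$ and large constants $C_1,C_2,C_3$, set
$$D=\min\Big\{d,\Big\lfloor \frac{c_0\sqrt S}{\log n}\Big\rfloor\Big\},\quad a=\sqrt{d/D},\quad K=\lceil C_1a^2\rceil,\quad J=\lceil (D/\eta)^2\rceil,$$
$$b=\lfloor n/(3KJ)\rfloor,\quad m=Jb,\quad m_0=\lceil C_3D\log(2D)\rceil .$$
There are $K$ consecutive runs. Each has three phases of $m$ samples, and each phase has $J$ batches of $b$ samples. Leftover samples are ignored. The remaining parameters depend on the class:
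$$\mathcal P_{\rm G}:\ p=1,\ \Gamma=nd;\qquad\mathcal P_{\rm C}:\ p=\min\{1,\eta a\},\ \Gamma=\sqrt d+10\sqrt{d/p}.$$
In both cases $\tau=C_2p^{-1}\log(1/\eta)$.

The seed supplies independent Haar-distributed matrices $\Phi_1,\dots,\Phi_K\in\mathbb R^{D\times d}$ with orthonormal rows. In run $k$, a sample with $\|\tilde X_t\|>\Gamma$ is *discarded*. Any other sample is converted to $\tilde Z_t$, the rounding of $\Phi_k\tilde X_t$ to a grid of mesh $\eta/(10\sqrt D)$.

### 2.2 A streaming filter

Let $\mathcal D$ be the set of positive semidefinite $D\times D$ matrices with trace one. The routine $\textsc{Filter}(y,\Delta)$ uses one phase to improve a center $y$ whose error is at most $\Delta$. It follows the regret-minimization view of filtering [12]. Put $T=4\tau+2\Delta^2$. In batch $i$, it *accepts* an undiscarded point $z$ if
$$(z-y)^\top\rho\,(z-y)\le T\quad\text{for both }\rho=\rho_i\text{ and }\rho=I_D/D,\tag{3}$$
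where
$$\rho_i=\operatorname{Proj}_{\mathcal D}\Big(\frac1{DT\sqrt J}\sum_{l<i}\hat\Sigma_l\Big),\qquad \hat\Sigma_l=\frac1b\sum_{z\text{ accepted in batch }l}(z-y)(z-y)^\top .$$
The projection is in the Frobenius norm. The routine returns the mean of all accepted points, rounded to the grid, or $y$ if there are none.

> **Algorithm 1: Robust estimation from projected runs**
>
> For $k=1,\dots,K$:
> 1. In the first phase, toss a fresh coin after each sample and keep the sample with probability $m_0/m$, up to a total of $2m_0$. Record a discarded sample as $0$. Apply the batch estimator (F5) of Appendix A with $\Lambda=C\tau$. Project its output onto the ball of radius $\Gamma$ and round it to obtain $y$.
> 2. In the second phase, set $y\leftarrow\textsc{Filter}(y,C\sqrt\tau)$.
> 3. In the third phase, set $y_k\leftarrow\textsc{Filter}(y,C\sqrt{\eta\tau})$. Store $y_k$ and erase the rest of this run's data.
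>
> Output $\hat\mu\in\arg\min_{v\in\mathbb R^d}\sum_{k=1}^K\|\Phi_kv-y_k\|$.

**Remark 1 (Random projections).** The adversary can see which run is active and can destroy some runs completely. With disjoint coordinate blocks, this would leave some coordinates unknown. The redundant projections instead act as an error-correcting code, decoded as in [4]. They also make truncated heavy-tailed data nearly isotropic and light-tailed. This yields $\sqrt{\varepsilon A}$ on $\mathcal P_{\rm C}$, whereas an error of $\sqrt\varepsilon$ in each of $A^2$ blocks would add up to $\sqrt\varepsilon A$.

## 3 Theoretical guarantee

We first show that an adversary can hide a shift of the mean from any learner with subquadratic memory. We then state the minimax rates. All proofs are in Appendix A.

### 3.1 Hiding a shift of the mean

**Theorem 1.** *Let $d\le S\le d^2/16$ and let $q\ge2$ be an integer. Draw $x\sim N(0,I_d)$ and, given $x$, let the clean samples be i.i.d. $N(\mu_x,I_d)$ with*
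$$\mu_x=\frac{A}{q\sqrt d}\,x.$$
*For every $S$-bit learner and every $n$, there is a randomized rule producing $\tilde X_t$ from $(t,x,\omega,M_{t-1},X_t)$ such that, with probabilities taken also over $x$:*

1. *$\mathbb P(\tilde X_t\ne X_t)\le5/q$ for every $t$;*
2. *$(\omega,M_n)$ has exactly the law that it has on an uncorrupted $N(0,I_d)$ stream.*

**Remark 2 (Why the attack lasts).** The standard way to cancel a shift is to place a few outliers in the opposite direction; see, for example, [5]. This leaves a spike in the covariance, which a streaming learner eventually finds.

We instead write $x$ as a hidden combination of a fixed pool of Gaussian vectors, plus noise. The coefficients are chosen so that, given $x$, most pool vectors look like clean samples. The state holds at most $S$ bits about the pool, so moving the pool by a total squared distance $O(S)$ makes it independent of the state. A random vector of the moved pool is then served to the learner. The cost of each step depends only on the current state, and so it does not accumulate.

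**Remark 3 (What the adversary needs).** The rule is online and uses neither future samples nor future coins. Turning a relative entropy bound into a few replacements goes back to Marton [18], and concentration of measure was used for poisoning attacks in [17]. Such arguments apply to outcomes that have probability at least $e^{-O(\varepsilon^2n)}$ on clean data. Theorem 1 assumes only a bound on memory.

### 3.2 Main results

**Theorem 2.** *For all $S\ge d$, $\varepsilon\in(0,1/2)$ and $n\ge1$,*
$$\mathcal R(\mathcal P_{\rm G})\ge c\,\varepsilon A,\qquad \mathcal R(\mathcal P_{\rm C})\ge c\,(\sqrt{\varepsilon A}+\varepsilon A).$$

**Theorem 3.** *There are absolute constants $\varepsilon_0,C$ such that the following holds. If $0<\varepsilon\le\varepsilon_0$, $n\ge(d/\varepsilon)^C$ and $S\ge Cd\log^2n$, then Algorithm 1 is an $S$-bit learner that uses polynomially many arithmetic operations and establishes*
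$$\mathcal R(\mathcal P_{\rm G})\le C\varepsilon A\log n,\qquad \mathcal R(\mathcal P_{\rm C})\le C(\sqrt{\varepsilon A}+\varepsilon A)\log n .$$

For polynomial sample sizes, the two theorems agree up to a factor $\log(d/\varepsilon)$. Theorem 2 can also be read as a memory requirement. Coming within a factor $h\ge1$ of the unrestricted error takes $S\gtrsim d^2/h^4$ bits on $\mathcal P_{\rm G}$ and $S\gtrsim d^2/h^8$ bits on $\mathcal P_{\rm C}$.

Mean estimation is stochastic minimization of the loss $\frac12\|v-X\|^2$. The lower bound therefore also applies to every one-pass robust optimizer of the form (1), whatever clipping, momentum or filtering it uses.

## 4 Discussion

Against an adversary who sees the learner's state, a memory limit of $S$ bits acts like a multiplication of the contamination level by $\max\{1,(d^2/S)^{1/4}\}$. The lower bound does not cover learners that can hide their state, adversaries with limited computation, or adversaries that cannot choose which samples to replace. In the upper bound, the projections are read from the public seed, which is independent of the data and is not charged to memory. We have not optimized the polynomial sample size, and we do not know whether the logarithmic gap can be removed.

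## References

[1] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff and S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.

[2] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.

[3] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

[4] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 2005.

[5] C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.

[6] E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.

[7] S. Choudhary, A. Kolluri and P. Saxena. Attacking Byzantine robust aggregation in high dimensions. *IEEE Symposium on Security and Privacy*, 2024.

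[8] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[9] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.

[10] I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.

[11] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.

[12] S. Hopkins, J. Li and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*, 2020.

[13] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 1993.

[14] K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[15] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

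[16] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[17] S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. *AAAI*, 2019.

[18] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

[19] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[20] S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2012.

[21] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

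[24] D. P. Woodruff and S. Zhou. The adversarial robustness of sketching and streaming algorithms. arXiv:2607.14432.

[25] Z. Wu, Z. Wang and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.

## Appendix A: Proof

Write $\mathcal L(\cdot)$ for a law, $\mathrm{KL}$ for relative entropy in nats, and $\mathrm{TV}$ for total variation distance. Let $\mathsf N$ be the standard Gaussian measure on a Euclidean space. We use the following published results.

**(F1) Transport inequality [22].** Any law $R$ has a coupling $(U,U')$ with $\mathsf N$ such that $\mathbb E\|U-U'\|^2\le2\,\mathrm{KL}(R\|\mathsf N)$. One may take the Knothe coupling, which depends measurably on $R$.

**(F2) Entropic Brascamp–Lieb inequality [6, 16].** If orthogonal projections $\Pi_j$ satisfy $\sum_j\Pi_j\preceq\lambda I$, then every law $R$ satisfies $\sum_j\mathrm{KL}(\Pi_jR\|\Pi_j\mathsf N)\le\lambda\,\mathrm{KL}(R\|\mathsf N)$, where $\Pi_jR$ is the image of $R$. The cited statement assumes that a weighted sum of projections equals $I$. Our form follows by adding rank-one projections along the eigenvectors of $I-\lambda^{-1}\sum_j\Pi_j$.

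**(F3) Spherical concentration [15].** A $1$-Lipschitz function $f$ of independent uniform points on $\mathbb S^{d-1}$, with the Euclidean product metric, satisfies $\mathbb P(|f-\mathbb Ef|>s)\le2e^{-cds^2}$.

**(F4) Matrix Chernoff bound [23].** If independent $D\times D$ matrices satisfy $0\preceq V_t\preceq \ell I$, then $\|\sum V_t\|\le2\|\sum\mathbb EV_t\|+\ell s$ with probability at least $1-De^{-s}$.

**(F5) Batch estimation [21].** There is a polynomial-time algorithm that takes $\Lambda>0$ and finitely many points. If at least $90\%$ of the points form a set with covariance at most $\Lambda I$, its output is within $C\sqrt\Lambda$ of the mean of that set.

### A.1 Proof of Theorem 1

Condition on $\omega$ throughout. The assumptions give $A^4=d^2/S$, $A\ge2$ and $A^4\le d$. Hence $A^2\le d/4$.

**Step 1: Construct the pool.** Put
$$g=\lfloor d/(2A^2)\rfloor\ge d/(4A^2),\qquad w=gq.$$
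Partition $\{1,\dots,w\}$ into $g$ groups of size $q$. Independently mark one uniform index in each group, and set
$$\theta_j=\frac A{\sqrt d}\Big(\frac1q-\mathbf 1\{j\text{ is marked}\}\Big).$$
The vector $\theta$ has mean zero. Its restrictions to the groups are independent, each with covariance $(A^2/d)(I_q/q-\mathbf 1\mathbf 1^\top/q^2)$. Its norm is deterministic. Thus
$$\beta:=\|\theta\|^2=\frac{gA^2(q-1)}{dq}\le\frac12,\qquad \mathbb E\,\theta\theta^\top\preceq\frac{A^2}{qd}I_w.\tag{4}$$
Let $Y\in\mathbb R^{d\times w}$ and $G\in\mathbb R^d$ have independent standard Gaussian entries, independent of $\theta$. Define
$$x=Y\theta+\sqrt{1-\beta}\,G.$$
Then $x\sim N(0,I_d)$, and $\theta_jx=\mu_x$ for every unmarked $j$.

Steps 2–4 prove the following claim.

*Claim. Let $M$ take at most $2^S$ values, with $(Y,M)$ independent of $(\theta,G)$. Then there is a random vector $U$ such that $(Y,M,U)$ is independent of $(\theta,G)$, $U$ is standard Gaussian and independent of $M$, and*
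$$\mathbb E\,\mathrm{TV}\big(\mathcal L(U\mid x,M),\,N(\mu_x,I_d)\big)\le5/q.\tag{5}$$

**Step 2: Move the pool.** We have
$$\mathbb E\,\mathrm{KL}(\mathcal L(Y\mid M)\|\mathsf N)=I(Y;M)\le S.$$
Apply (F1) for each value of $M$, and draw $Y'$ from the resulting coupling given $(Y,M)$. Then $Y'$ is a standard Gaussian matrix independent of $M$, the triple $(Y,M,Y')$ is independent of $(\theta,G)$, and $\mathbb E\|Y-Y'\|_F^2\le2S$. By (4),
$$\mathbb E\|(Y-Y')\theta\|^2\le\frac{2SA^2}{qd}.\tag{6}$$
Let $U$ be a column of $Y'$ with an independent uniform index. It has the required law and independence properties, so it remains to prove (5).

Fix $(M,\theta)$. Let $R$ be the conditional law of $(Y',x)$, and let $Q$ be the conditional law of $(Y',Y'\theta+\sqrt{1-\beta}\,G)$. Both have a standard Gaussian first component. Given that component, the second is $N(Y'\theta,(1-\beta)I_d)$ under $Q$. Under $R$ it is a mixture over $Y$ of $N(Y\theta,(1-\beta)I_d)$. The chain rule and convexity of relative entropy give
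$$\mathrm{KL}(R\|Q)\le\frac{\mathbb E[\|(Y-Y')\theta\|^2\mid M,\theta]}{2(1-\beta)}.$$
Now apply the chain rule in the other order, drop the nonnegative term for the marginal of $x$, and average over $(M,\theta)$. Using (6) and $\beta\le1/2$, we obtain
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(Y'\mid x,M,\theta)\,\big\|\,Q(\cdot\mid x)\big)\le\frac{2SA^2}{qd}.\tag{7}$$

**Step 3: Spread the cost over the columns.** By Gaussian conditioning, $Q(\cdot\mid x)$ is the law of
$$x\theta^\top+V(I_w-\theta\theta^\top)^{1/2},$$
where $V$ is a standard Gaussian $d\times w$ matrix. Its $j$th column is $\theta_jx+(1-\theta_j^2)^{1/2}Vu_j$, with the unit vector
$$u_j=(1-\theta_j^2)^{-1/2}(I_w-\theta\theta^\top)^{1/2}e_j.$$
Since $\theta_j^2\le1/2$, we have $\sum_ju_ju_j^\top\preceq2I_w$. Relative entropy is invariant under invertible affine maps. We may therefore apply (F2) with $\lambda=2$ to the projections $V\mapsto Vu_ju_j^\top$. Together with (7) and $w\ge qd/(4A^2)$, this yields
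$$\frac1w\sum_{j=1}^w\mathbb E\,\mathrm{KL}\big(\mathcal L(Y'_j\mid x,M,\theta)\,\big\|\,N(\theta_jx,(1-\theta_j^2)I_d)\big)\le\frac{4SA^2}{qdw}\le\frac{16SA^4}{q^2d^2}=\frac{16}{q^2}.$$
By the inequalities of Pinsker and Jensen, the corresponding average of total variation distances is at most $\sqrt8/q$.

**Step 4: Compare with a clean sample.** For unmarked $j$,
$$\mathrm{KL}\big(N(\mu_x,(1-\theta_j^2)I_d)\,\|\,N(\mu_x,I_d)\big)=\frac d2\big(-\theta_j^2-\log(1-\theta_j^2)\big)\le\frac{d\theta_j^4}2=\frac{A^4}{2q^4d}\le\frac1{2q^4}.$$
The total variation distance between these two laws is thus at most $1/(2q^2)$. Marked indices form a fraction $1/q$ of all indices. Convexity of total variation removes the conditioning on $\theta$ and on the column index. The left side of (5) is therefore at most
$$\frac{\sqrt8}q+\frac1{2q^2}+\frac1q\le\frac5q.$$
This proves the claim.

**Step 5: Define the adversary.** We first construct an auxiliary process, using the same $(Y,\theta,G)$ at every step. Put $M^*_0=M_0$. Given $M^*_{t-1}$, take $U_t$ from the claim and set
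$$M^*_t=\varphi_t(M^*_{t-1},U_t,\omega,r^*_t),$$
with fresh coins $r_t^*$. Then $(Y,M_t^*)$ is again independent of $(\theta,G)$, and $M_t^*$ takes at most $2^S$ values. The claim therefore applies at every step. Since $U_t$ is standard Gaussian and independent of $M^*_{t-1}$, induction shows that $M^*_t$ has the law of the learner's state on an uncorrupted $N(0,I_d)$ stream.

Define the kernel $\kappa_t(\cdot\mid x,s)=\mathcal L(U_t\mid x,M^*_{t-1}=s)$. In the actual experiment, $X_t\sim N(\mu_x,I_d)$ given $(x,M_{t-1})$. The adversary draws $\tilde X_t$, given $X_t$, from a maximal coupling of this law with $\kappa_t(\cdot\mid x,M_{t-1})$.

If $(x,M_{t-1})$ and $(x,M^*_{t-1})$ have the same law, then so do $(x,M_{t-1},\tilde X_t)$ and $(x,M^*_{t-1},U_t)$, and hence so do $(x,M_t)$ and $(x,M_t^*)$. By induction this holds for all $t$, which proves the second assertion. The first follows from (5). ∎

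### A.2 Proof of Theorem 2

**Step 1: Reduce to hiding a shift.** Suppose that a learner has error at most $r$ with probability at least $0.9$ on a class $\mathcal P$. Let $P_0\in\mathcal P$ have mean zero. Suppose also that we have a random distribution $P$ and a tampering rule with the following properties.

- With probability at least $3/4$, $P$ belongs to $\mathcal P$ and its mean has norm at least $s$.
- Each sample is replaced with probability at most $\varepsilon/20$.
- The output $\hat\mu$ has the same law as on an uncorrupted stream from $P_0$.

We show that $r\ge s/2$. Stop tampering whenever another replacement would exceed the budget $\varepsilon n$. This gives an admissible adversary. By Markov's inequality, it changes the experiment with probability at most $1/20$. The guarantee at $P_0$ then implies $\mathbb P(\|\hat\mu\|\le r)\ge0.85$. If $r<s/2$, the guarantee at $P$ bounds the same probability by $1/4+0.1$, a contradiction.

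**Step 2: Treat $A<2$.** For $\mathcal P_{\rm G}$, take $P_0=N(0,I_d)$ and $P=N(\varepsilon e_1/10,I_d)$. For $\mathcal P_{\rm C}$, take $P_0=\delta_0$ and $P=(1-\varepsilon/20)\delta_0+(\varepsilon/20)\delta_{e_1/\sqrt\varepsilon}$. In both cases $\mathrm{TV}(P,P_0)\le\varepsilon/20$. Maximal coupling of each sample and Step 1 give $r\gtrsim\varepsilon$ and $r\gtrsim\sqrt\varepsilon$, respectively.

**Step 3: Treat the Gaussian class for $A\ge2$.** Here $d\ge A^4\ge16$. By Chebyshev's inequality, the event $E=\{1/2\le\|x\|/\sqrt d\le2\}$ has probability at least $1-32/(9d)\ge3/4$. Apply Theorem 1 with $q=\lceil100/\varepsilon\rceil$. On $E$ we have $A/(2q)\le\|\mu_x\|\le\sqrt d$. Step 1 gives
$$r\ge A/(4q)\gtrsim\varepsilon A.$$

**Step 4: Treat bounded covariance for $A\ge2$.** Since $\mathcal P_{\rm G}\subset\mathcal P_{\rm C}$, Step 3 suffices when $\varepsilon A\ge1$. Otherwise, put $\pi=\varepsilon A/100$ and $q=\lceil A\rceil$. Let $P$ be the law of
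$$X=\frac{BZ}{3\sqrt\pi},$$
where $B\sim\mathrm{Bernoulli}(\pi)$ and $Z\sim N(\mu_x,I_d)$ are independent. Define $P_0$ in the same way with $Z\sim N(0,I_d)$. On $E$ we have $1/4\le\|\mu_x\|\le2$. Hence $\mathbb E_PXX^\top\preceq\frac59I_d$, and the mean of $P$ has norm between $\sqrt\pi/12$ and $1$.

From the given learner, build a learner for Gaussian streams. On receiving $\tilde Z_t$, it tosses a fresh coin $B_t$ and passes $B_t\tilde Z_t/(3\sqrt\pi)$ to the given learner. Apply Theorem 1 to this composite learner.

The resulting rule can be run on a stream from $P$: leave zeros unchanged, and otherwise recover $Z_t=3\sqrt\pi X_t$, tamper with it, and rescale. Each sample is replaced with probability at most $5\pi/q\le\varepsilon/20$, and the output has its law under $P_0$. Step 1 gives $r\ge\sqrt\pi/24\gtrsim\sqrt{\varepsilon A}$. ∎

### A.3 Proof of Theorem 3

We take $\varepsilon_0$ small enough that $\eta$ is below any absolute constant required below. Note that $\tau\ge1$ and $p\ge\eta$.

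For $\mathcal P_{\rm G}$, put $\mu'=\mu$ and $W=X-\mu$. For $\mathcal P_{\rm C}$, put
$$\mu'=\mathbb E[X\mid\|X\|\le\Gamma],\qquad W=(X-\mu')\mathbf 1\{\|X\|\le\Gamma\}.$$
In the latter case, $\mathbb P(\|X\|>\Gamma)\le p/100$ by Markov's inequality, $\|\mu'-\mu\|\le\sqrt p$ by Cauchy–Schwarz, and $\|W\|\le2\Gamma\le22\sqrt{d/p}$. In both cases
$$\mathbb EW=0,\qquad\Sigma:=\mathbb EWW^\top\preceq I_d,\qquad \mathbb E\|W\|^4\lesssim(d/\eta)^2.$$
Set $\sigma^2=\operatorname{tr}\Sigma/d\le1$.

In Steps 1–3, fix a run with matrix $\Phi$ and put $\nu=\Phi\mu'$. Let $Z_t$ be the rounded projection of the *clean* sample $X_t$, and let $\xi_t=(Z_t-\nu)\mathbf 1\{\|X_t\|\le\Gamma\}$. Call the run *overloaded* if more than $\eta m$ of its samples are replaced.

**Step 1: Show that the clean batches are regular.** Write $\operatorname{avg}$ for the average over a batch. We show that, with probability at least $1-\gamma/200$, every batch of the run has $\|X_t\|>\Gamma$ for at most a $1/50$ fraction of its indices and satisfies, for all unit $u\in\mathbb R^D$,
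$$\|\operatorname{avg}\xi_t\|\le\eta,\qquad|\operatorname{avg}\langle\xi_t,u\rangle^2-\sigma^2|\le\eta\tau,\qquad\operatorname{avg}(\langle\xi_t,u\rangle^2-\tau)_+\le\eta\tau.\tag{8}$$
We begin with the population bounds
$$\|\Phi\Sigma\Phi^\top-\sigma^2I_D\|\le\eta\tau/4,\qquad \sup_{\|u\|=1}f(\Phi^\top u)\le\eta\tau/4,\tag{9}$$
where $f(v)=\mathbb E(\langle W,v\rangle^2-\tau)_+$. For $\mathcal P_{\rm G}$ they hold because $\Phi W\sim N(0,I_D)$ and $C_2$ is large.

For $\mathcal P_{\rm C}$, fix $u$, so that $v=\Phi^\top u$ is uniform on $\mathbb S^{d-1}$. The function $v^\top\Sigma v$ has mean $\sigma^2$ and is $2$-Lipschitz on the sphere. The function $f(2v)$ is $8$-Lipschitz there, since
$$|f(2v)-f(2v')|\le4\,\mathbb E|\langle W,v-v'\rangle\langle W,v+v'\rangle|\le8\|v-v'\|.$$
By (F3) and the bound on $\|W\|$,
$$\mathbb E_vf(2v)\le\int_\tau^\infty2e^{-cps}\,ds\lesssim\eta/p.$$
Take a $1/4$-net of $\mathbb S^{D-1}$ with at most $9^D$ points. By (F3), with probability at least $1-\gamma/1000$, both functions are within $C\sqrt{D/d}=C/a\le C\eta/p$ of their means at every net point.

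The norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on this net. Also, $f$ is convex, and the unit ball is contained in the convex hull of twice the net. Both left sides of (9) are thus $O(\eta/p)$, and (9) follows for large $C_2$.

Next compare batch averages with expectations for $\Phi W$, $\langle\Phi W,u\rangle^2$, $(\langle\Phi W,u\rangle^2-\tau)_+$ and $\mathbf 1\{\|X\|>\Gamma\}$. Each deviation, maximized over $u$, has expectation $O(d/(\eta\sqrt b))$. For the two quadratic terms, symmetrization and contraction bound this expectation by
$$C\,\mathbb E\big\|\operatorname{avg}s_t\,\Phi W_tW_t^\top\Phi^\top\big\|_F\le C(\mathbb E\|W\|^4/b)^{1/2},$$
with independent random signs $s_t$. For the other two, a variance bound suffices. By Markov's inequality and a union bound, all deviations in the $3J$ batches are at most $\eta/4$, except with probability $O(Jd/(\eta^2\sqrt b))$. This is at most $\gamma/1000$ when $n\ge(d/\varepsilon)^C$.

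For $\mathcal P_{\rm G}$, also exclude the event that some clean sample exceeds $\Gamma$ in norm, which has probability at most $2/n$. Then $\|\xi_t-\Phi W_t\|\le\eta/20$ in both cases. Rounding therefore changes the first average in (8) by at most $\eta/20$ and the others by at most $(\eta/10)\sqrt{2\tau}+\eta^2/400\le\eta\tau/4$. This proves (8).

By convexity, the last bound in (8) holds with $\xi_t^\top\rho\,\xi_t$ in place of $\langle\xi_t,u\rangle^2$, for every $\rho\in\mathcal D$. In particular,
$$\operatorname{avg}\mathbf 1\{\xi_t^\top\rho\,\xi_t>2\tau\}\le\eta\quad\text{simultaneously for all }\rho\in\mathcal D.\tag{10}$$

**Step 2: Bound the error of the initial center.** We use the robustness of Bernoulli sampling to adaptive inputs, as in [2]. The coin for a sample is tossed after the adversary has acted on it. Hence the expected number kept among the first $\lfloor\eta m\rfloor$ replaced samples of the phase is at most $\eta m_0$. The probability that the run is not overloaded but keeps more than $m_0/100$ replaced samples is thus at most $100\eta$.

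The coins are also independent of $\Phi$ and the clean data. Condition on these, on the event of Step 1. Call $t$ *typical* if $\|X_t\|\le\Gamma$ and $\|\xi_t\|^2\le2D\tau$. By (10) with $\rho=I_D/D$, at most a $1/40$ fraction of indices are atypical. For large $C_3$, scalar Chernoff bounds and (F4) show that, except with probability $\gamma/1000$:

- between $0.9m_0$ and $2m_0$ indices are kept;
- at most $m_0/20$ kept indices are atypical;
- the sum of $\xi_t\xi_t^\top$ over kept typical indices has norm $O(m_0\tau)$.

The kept points that are typical and unreplaced then make up at least $90\%$ of the subsample. Their second moment about $\nu$ is at most $C\tau I_D$, so (F5) gives $\|y-\nu\|\lesssim\sqrt\tau$. Projection onto the ball of radius $\Gamma$, which contains $\nu$, and rounding preserve this bound. The events excluded in this step have total probability at most $\gamma/200$.

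**Step 3: Analyze the filter.** Suppose that the event of Step 1 holds, the run is not overloaded, and $\|y-\nu\|\le\Delta$. We show that
$$\|\textsc{Filter}(y,\Delta)-\nu\|\lesssim\eta\sqrt\tau+\sqrt\eta\,\Delta.\tag{11}$$
This argument is deterministic, so it is unaffected by how the adversary adapts.

Let $\mathcal G$ and $\mathcal H$ be the accepted indices that are unreplaced and replaced, respectively. Then $|\mathcal H|\le\eta m$. A clean point fails a test in (3) only if $\xi_t^\top\rho\,\xi_t>2\tau$. By (10), at most $3\eta m$ indices with $\|X_t\|\le\Gamma$ lie outside $\mathcal G$. Thus $|\mathcal G|\ge m/2$. Since $\xi_t=0$ when $\|X_t\|>\Gamma$, (8) and Cauchy–Schwarz give, for all unit $u$,
$$\frac1m\sum_{t\notin\mathcal G}\langle\xi_t,u\rangle^2\le4\eta\tau,\qquad\Big\|\frac1m\sum_{t\in\mathcal G}\xi_t\Big\|\le\eta+\sqrt{3\eta\cdot4\eta\tau}\le5\eta\sqrt\tau.\tag{12}$$
Expanding the square around $\nu$ now yields
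$$\frac1m\sum_{t\in\mathcal G}\langle Z_t-y,u\rangle^2\ge\sigma^2-5\eta\tau-10\eta\sqrt\tau\,\Delta.\tag{13}$$

For an upper bound, let $\eta_i$ be the replaced fraction of batch $i$, so that $J^{-1}\sum_i\eta_i\le\eta$. Using (8) for the clean points and (3) for the replaced ones,
$$\langle\rho_i,\hat\Sigma_i\rangle\le\sigma^2+\eta\tau+2\eta\Delta+\Delta^2+\eta_iT.$$
The sequence $\rho_i$ is follow-the-regularized-leader with regularizer $\|\rho\|_F^2/(2h)$, where $h=1/(DT\sqrt J)$. Its regret is at most $1/(2h)+h\sum_i\|\hat\Sigma_i\|_F^2$; see [20]. The second test in (3) ensures $\|\hat\Sigma_i\|_F\le DT$. The average regret is therefore at most $2DT/\sqrt J\le2\eta T$. Comparing with $uu^\top\in\mathcal D$ gives
$$\frac1m\sum_{t\in\mathcal G\cup\mathcal H}\langle\tilde Z_t-y,u\rangle^2\le\sigma^2+\eta\tau+2\eta\Delta+\Delta^2+3\eta T.$$
Subtracting (13), we obtain
$$\frac1m\sum_{t\in\mathcal H}\langle\tilde Z_t-y,u\rangle^2\lesssim\eta\tau+\Delta^2.$$
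By Cauchy–Schwarz and $|\mathcal H|\le\eta m$,
$$\Big\|\frac1m\sum_{t\in\mathcal H}(\tilde Z_t-\nu)\Big\|\lesssim\eta\sqrt\tau+\sqrt\eta\,\Delta.$$
Together with (12) and $|\mathcal G|\ge m/2$, this proves (11).

The two calls to the filter therefore reduce the error from $O(\sqrt\tau)$ to $O(\sqrt{\eta\tau})$ and then to $e_*:=C\eta\sqrt\tau$.

**Step 4: Combine the runs.** Let $\mathcal F=\{k:\|y_k-\Phi_k\mu'\|>e_*\}$. Since $n\le6Km$, at most $\varepsilon n/(\eta m)\le\gamma K/2$ runs are overloaded. By Steps 1–3, the probability that a given run is in $\mathcal F$ without being overloaded is at most $\gamma/100$. Markov's inequality gives $|\mathcal F|\le\gamma K$ with probability at least $0.98$.

We also need the following bounds, which hold for all $v\in\mathbb R^d$ with probability at least $0.99$:
$$\sum_k\|\Phi_kv\|^2\le\frac{4K}{a^2}\|v\|^2,\qquad\sum_k\|\Phi_kv\|\ge\frac K{3a}\|v\|.\tag{14}$$
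For fixed unit $v$, the vectors $\Phi_kv$ are distributed as the first $D$ coordinates of independent uniform points on $\mathbb S^{d-1}$. Hence $\mathbb E\|\Phi_kv\|^2=a^{-2}$ and $\mathbb E\|\Phi_kv\|^4\le3a^{-4}$. Hölder's inequality gives $\mathbb E\|\Phi_kv\|\ge1/(\sqrt3a)$.

Both $(\sum_k\|\Phi_kv\|^2)^{1/2}$ and $K^{-1/2}\sum_k\|\Phi_kv\|$ are $1$-Lipschitz functions of those points. By (F3), each is within $\sqrt K/(20a)$ of its mean, except with probability $2e^{-cC_1d}$. For large $C_1$, this holds throughout a $1/12$-net of size at most $25^d$. Approximation from the net gives the first bound in (14). It then gives the second, because $1/\sqrt3-1/20-2/12>1/3$.

Now put $v=\hat\mu-\mu'$. By (14) and Cauchy–Schwarz,
$$\sum_{k\in\mathcal F}\|\Phi_kv\|\le\frac{2\sqrt\gamma K}a\|v\|=\frac K{12a}\|v\|.$$
The definition of $\hat\mu$ and the triangle inequality give
$$0\ge\sum_k\big(\|\Phi_k\hat\mu-y_k\|-\|\Phi_k\mu'-y_k\|\big)\ge\sum_k\|\Phi_kv\|-2\sum_{k\in\mathcal F}\|\Phi_kv\|-2Ke_*\ge\frac K{6a}\|v\|-2Ke_*.$$
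Thus $\|\hat\mu-\mu'\|\le12ae_*$ with probability at least $0.9$. Substituting $\tau$ and adding $\|\mu'-\mu\|$, we conclude that
$$\|\hat\mu-\mu\|\lesssim\begin{cases}\varepsilon a\sqrt{\log(1/\varepsilon)}&\text{on }\mathcal P_{\rm G},\\[2pt](\sqrt{\varepsilon a}+\varepsilon a)\sqrt{\log(1/\varepsilon)}&\text{on }\mathcal P_{\rm C}.\end{cases}$$
The stated rates follow from $a\lesssim A\sqrt{\log n}$ and $\log(1/\varepsilon)\le\log n$.

**Step 5: Count memory and time.** Apart from counters, every stored number is an integer multiple of the mesh or its square, with a multiplier bounded by a polynomial in $n$. Each therefore takes $O(\log n)$ bits. The subsample has $O(D^2\log(2D))$ such numbers. The filter stores $O(D^2)$ numbers as exact sums, from which $\rho_i$ is recomputed. The outputs $y_1,\dots,y_K$ have $KD=O(d)$ numbers. The total is $O(D^2\log^2n+d\log n)$ bits, which is at most $S$ for small $c_0$.

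The final convex program need only be solved to additive accuracy $Ke_*$, which changes the error by a constant factor. This program and all the other steps take polynomially many arithmetic operations. ∎
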